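# A short proof of the wavelet rates for unfolding sphere size distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis, Fan and Gijbels gave rates of convergence, in mean integrated squared error, for one linear and two hard-thresholding wavelet estimators in Wicksell's corpuscle problem. We derive these rates from two elementary estimates. One is an integration by parts. The other is a risk bound for a single thresholded sample mean, with a remainder proportional to its variance. The rates are proved for bounded, compactly supported densities whose half-derivative, which is the function to be estimated, lies in a ball of the Besov space $B_{\sigma p\infty}$. Here $\sigma>1/p$, with $1\le p\le2$ for the non-adaptive estimators, and $\sigma$ stays below a limit set by the wavelet or by the coarsest resolution level. The original statements put the index $\sigma$ on the observed density and omit the upper limit. We show that they are false in that form and that both amendments are needed.

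*Key words and phrases:* Abel integral equation, Besov spaces, corpuscle problem, oracle inequality, wavelet thresholding.

*AMS subject classifications:* Primary 62G07; secondary 62G20.

RUNNING HEAD: Wavelet rates in Wicksell's problem.

## 1 Introduction

Suppose that spheres of random sizes are embedded in an opaque medium, which is then cut by a plane. The corpuscle problem of Wicksell (1925) is to recover the distribution of the sphere sizes from the circles seen in the cut. In terms of squared radii, one has a sample from a density and must estimate the derivative of order 1/2 of that density.

Antoniadis, Fan and Gijbels (2000), AFG below, approached this problem by the wavelet-vaguelette method of Donoho (1995). Their main result, Theorem 3.2, gives the rate of a hard-thresholding estimator over a Besov ball. Theorems 3.1 and 3.3 are its linear and adaptive companions. Their argument controls the vaguelettes through Fourier transforms, applies the inequalities of Rosenthal and Bernstein, and then refers to Fan and Koo (2002) for the analysis of the threshold. This scheme goes back to Donoho et al. (1996) and was put in abstract form by Kerkyacharian and Picard (2000). Kerkyacharian et al. (2007) developed needlet thresholding for a white noise version of Wicksell's problem.

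A shorter route starts from a deterministic bound on the thresholding error by an ideal term and a noise term. See Delyon and Juditsky (1996), or Klopp and Noskov (2026, Lemma C.1) for a recent block version. We take that route too. The noise term is usually handled by a concentration inequality and then summed by counting coefficients. Counting is awkward here, because the half-derivative is not local and infinitely many empirical coefficients at each level can be nonzero. Reynaud-Bouret et al. (2011) do sum over infinitely many coefficients in direct density estimation, but for data-driven thresholds calibrated by Bernstein's inequality.

Our simplification is to bound the noise term by *the variance of the coefficient* times an exponentially small factor, directly from the moment generating function. The variances at one level are then summed by a single bound, which costs one integration by parts. The resulting risk inequality yields all three theorems. It needs no higher moment inequality, no tail probability and no Fourier decay estimate.

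The statements in AFG cannot be proved exactly as printed, and we amend them in two ways. First, the Besov index $\sigma$ must describe the target, or else the observed density must be given the index $\sigma+1/2$. Our class covers both readings. Second, the smoothness must not exceed what the estimator can exploit. The estimators, thresholds, resolution levels and rates, including the logarithms, are those of AFG. All our comments refer to their manuscript of June 2000.

Section 2 fixes the function classes and Section 3 states the theorems, numbered as in AFG. Section 4 shows why the amendments are necessary. The proofs are in the Appendix.

## 2 The functional framework

Let $v$ be the density of the squared circle radii. Let $g$ be the density of the squared sphere radii, supported in $[0,T]$, and let $\mu$ be the mean sphere radius. With $\bar g=\sqrt\pi\,g/(2\mu)$, Wicksell's relation reads

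$$v(x)=\frac1{\sqrt\pi}\int_0^\infty \bar g(x+y)\,y^{-1/2}\,dy,\qquad x>0. \tag{1}$$

It is inverted on $(0,\infty)$ by the half-derivative (see Samko et al. (1993))

$$u(x)=D^{1/2}v(x)=-\frac1{\sqrt\pi}\,\frac{d}{dx}\int_0^\infty v(x+y)\,y^{-1/2}\,dy. \tag{2}$$

The derivative is taken in the sense of distributions. The operator $D^{1/2}$, written $D_+^{1/2}$ in AFG, is a Fourier multiplier of modulus $|\xi|^{1/2}$. As in AFG, we observe independent $X_1,\dots,X_n$ with a density $v$ supported in $[0,T]$, and we estimate $u$ in $L^2(\mathbb R)$.

The adjoint of $D^{1/2}$ is

$$Kh(x)=\frac1{\sqrt\pi}\int_0^\infty h'(x-y)\,y^{-1/2}\,dy.$$

Indeed, if $u\in L^2(\mathbb R)$ and $h$ is $C^1$ with compact support, integration by parts and Fubini's theorem give

$$\langle u,h\rangle=\int v\,Kh=\mathbb E\,Kh(X_1). \tag{3}$$

The Besov space $B_{\tau pq}$ has the norm $\|f\|_{\tau pq}=\|(2^{j\tau}\|\Delta_jf\|_p)_{j\ge0}\|_{\ell^q}$, where the $\Delta_j$ are the Littlewood–Paley blocks. We use the following textbook facts (see Triebel (1983)):

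* $\|(\Delta_jf)'\|_p\le C2^j\|\Delta_jf\|_p$;
* $B_{\tau pq}\subset B_{\tau p\infty}$, and $B_{\tau p\infty}\subset L^\infty$ if $\tau>1/p$;
* $B_{\tau pq}\subset B_{\tau+1/2-1/p,\,2,\,q}$ if $p\le2$, and $B_{\tau22}=H^\tau$.

Throughout, $s>1$ and

$$\sigma=s+\frac1p-1,\qquad \sigma'=\sigma+\frac12-\frac1p=s-\frac12,\qquad \gamma=\frac{\sigma}{2\sigma+2}.$$

Let $\mathrm D_{\tau p2}(M,T)$ be the set of densities $v$ supported in $[0,T]$ with $\|v\|_{\tau p2}\le M$. AFG take $\tau=\sigma$ and rely on the inclusion $B_{\sigma p2}\subset H^s$. This is off by half a derivative: for $p=2$ it would say that $H^{s-1/2}\subset H^s$. The index for which their inclusion holds is $\tau=\sigma+1/2$.

We work with the class

$$\mathrm U_{\sigma p}(M,T)=\big\{\text{densities } v:\ \operatorname{Supp}(v)\subset[0,T],\ \|v\|_\infty\le M,\ \|D^{1/2}v\|_{\sigma p\infty}\le M\big\}.$$

It contains the corrected class of AFG. More precisely, we check in the Appendix that

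$$\mathrm D_{\sigma+1/2,\,p,\,2}(M,T)\subset \mathrm U_{\sigma p}(CM,T),\qquad 1\le p\le\infty. \tag{4}$$

## 3 Wavelet estimation

Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis, both $C^1$ and compactly supported. Let $N$ be the number of vanishing moments of $\psi$. The Daubechies wavelets of regularity $r>3/2$ used in AFG qualify, and they satisfy $N>r$ (see Daubechies (1992)). Write $h_{j,k}(x)=2^{j/2}h(2^jx-k)$.

The one property of wavelets that we quote, besides orthonormality, is the decay of coefficients (see Härdle et al. (1998), Chapter 9, or Cohen (2003), Chapter 3). For $0<\tau<N$, $1\le p\le\infty$ and $j\ge0$,

$$\big\|(\langle f,\psi_{j,k}\rangle)_{k}\big\|_{\ell^p}\le C\,\|f\|_{\tau p\infty}\,2^{-j(\tau+1/2-1/p)}. \tag{5}$$

By (3), the coefficients $\alpha_{j,k}=\langle u,\phi_{j,k}\rangle$ and $\beta_{j,k}=\langle u,\psi_{j,k}\rangle$ have the unbiased estimators

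$$\hat\alpha_{j,k}=\frac1n\sum_{\ell=1}^nK(\phi_{j,k})(X_\ell),\qquad \hat\beta_{j,k}=\frac1n\sum_{\ell=1}^nK(\psi_{j,k})(X_\ell).$$

A change of variable gives

$$K(h_{j,k})(x)=2^j(Kh)(2^jx-k). \tag{6}$$

These are the empirical coefficients of AFG, whose operator $\mathcal K_j^-$ is $2^{j/2}K$. The linear estimator is $\hat u_{m,n}=\sum_{k\in\mathbb Z}\hat\alpha_{m,k}\phi_{m,k}$. The thresholding estimator is

$$\hat u_{\lambda,n}=\hat u_{j_0,n}+\sum_{j=j_0}^{j_1}\sum_{k\in\mathbb Z}\hat\beta_{j,k}\,\mathbf 1\{|\hat\beta_{j,k}|>t_j\}\,\psi_{j,k},\qquad t_j=\lambda\sqrt{j2^j/n}.$$

Here $n\ge2$, the levels are positive integers, and an empty sum is zero. We write $\mathrm{MISE}(\hat u)=\mathbb E\|\hat u-u\|_2^2$.

The admissible values of $\lambda$ are explicit. Put

$$\|h\|_*=\sup_x\Big(\sum_{k\in\mathbb Z}h(x-k)^2\Big)^{1/2},\qquad A=\max\big(\|K\phi\|_*,\|K\psi\|_*\big).$$

Lemma 5.1 shows that $A$ is finite. For both choices of $j_1$ below, there is a constant $L\ge M$ with $j_12^{j_1}\le Ln$ for all $n$. We set

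$$\lambda_0=18A\sqrt L.$$

The notation $a_n\simeq b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. Constants $C$ and $c$ are positive and may depend on every fixed parameter, including $M$, $\lambda$ and the wavelet, but not on $n$ or on the member $v$ of the class.

**Theorem 3.1** *Let $1\le p\le2$, $s>1$ and $\sigma'<N$. If $2^m\simeq n^{1/(2s+1)}$, then*

$$\sup_{v\in\mathrm U_{\sigma p}(M,T)}\mathrm{MISE}(\hat u_{m,n})^{1/2}\le Cn^{-\sigma'/(2\sigma'+2)}.$$

The main theorem shows that thresholding improves the exponent when $p<2$.

**Theorem 3.2** *Let $1\le p\le2$, $s>1$ and $\sigma<N$. Take*

$$2^{j_0}\simeq\big(n(\log n)^{(2-p)/p}\big)^{1/(2\sigma+2)},\qquad 2^{j_1}\simeq n^{\gamma/\sigma'}.$$

*Then, for $\lambda\ge\lambda_0$,*

$$\sup_{v\in\mathrm U_{\sigma p}(M,T)}\mathrm{MISE}(\hat u_{\lambda,n})^{1/2}\le Cn^{-\gamma}(\log n)^{(2-p)\gamma/((s-1)p+1)}.$$

In the adaptive version, neither the levels nor $\lambda_0$ depend on $s$ or $p$.

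**Theorem 3.3** *Fix $0<r<N$, for instance the regularity of the wavelet. Take*

$$2^{j_0}\simeq n^{1/(2r+2)},\qquad 2^{j_1}\simeq n/\log n,$$

*and $\lambda\ge\lambda_0$. Then, for all $1\le p\le\infty$ and $s>1$ with $\sigma\le r$,*

$$\sup_{v\in\mathrm U_{\sigma p}(M,T)}\mathrm{MISE}(\hat u_{\lambda,n})^{1/2}\le C(\log n/n)^{\gamma}.$$

By (4), the three bounds also hold over $\mathrm D_{\sigma+1/2,p,2}(M,T)$, with $L$ enlarged by a constant factor. In practice one may discard the basis functions whose supports miss $[0,T]$. This leaves finitely many terms and does not change the estimators on $[0,T]$.

## 4 Counterexamples and a boundary effect

This section concerns the hypotheses only. The proofs of the theorems do not use it.

### 4.1 The Besov index

**Proposition 4.1** *Let $1\le p\le2$, $\tau>1/p$ and $T>0$. If $M$ is large enough, every estimator $\hat u$ satisfies*

$$\sup_{v\in\mathrm D_{\tau p2}(M,T)}\mathrm{MISE}(\hat u)^{1/2}\ge c\,n^{-(\tau-1/2)/(2\tau+1)}.$$

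For the printed index $\tau=\sigma$, this exponent is smaller than $\gamma$. When $p>1$, it is also smaller than $\sigma'/(2\sigma'+2)$. Thus no estimator attains the printed rates of Theorems 3.2 and 3.3 on the printed class, nor that of Theorem 3.1 when $p>1$. For the corrected index $\tau=\sigma+1/2$ the exponent equals $\gamma$, so Theorems 3.2 and 3.3 are optimal up to logarithms for $p\le2$ and large $M$.

### 4.2 The upper limit on the smoothness

A $C^\infty$ density supported in $[0,T]$ belongs to each of our classes once $M$ is large enough.

**Proposition 4.2** *At any such density, the bound of Theorem 3.1 fails if $\sigma'>N$, that of Theorem 3.2 fails if $\sigma>N$, and that of Theorem 3.3 fails if $\sigma>r$.*

The upper limits in the theorems are therefore the right ones, apart from the endpoints $\sigma'=N$ and $\sigma=N$, which we do not treat.

### 4.3 The origin

The classes of AFG require $v$ to be smooth on the whole line. A density generated by (1) from actual spheres has a jump at the origin, so it lies outside these classes. The rates nevertheless hold for such densities away from the origin.

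Suppose that $\bar g$ agrees on $(0,\infty)$ with a function in a fixed ball of $B_{\sigma p\infty}$. Then $\bar g$ is bounded, and so is $v$ by (1); take $L\ge\|v\|_\infty$. Fix $x_0>0$. For large $n$, every basis function in the expansion whose support meets $[x_0,\infty)$ is supported in $(0,\infty)$, where $D^{1/2}v=\bar g$. The integral $\int_{x_0}^\infty(\hat u-\bar g)^2$ is at most the sum of the squared coefficient errors over these indices. The proofs below bound that sum term by term, so they give the same three rates for this loss.

## 5 Appendix

### Auxiliary results

The first lemma is the familiar splitting behind Marchaud's formula for fractional derivatives (see Samko et al. (1993)).

**Lemma 5.1** *Let $h$ be a compactly supported $C^1$ function or a Schwartz function. Let $\|\cdot\|$ be $\|\cdot\|_*$ or an $L^p$ norm. For every $\varepsilon>0$,*

$$\|Kh\|\le\frac2{\sqrt\pi}\big(\varepsilon^{1/2}\|h'\|+\varepsilon^{-1/2}\|h\|\big).$$

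**Proof:** Integration by parts on $(\varepsilon,\infty)$ gives

$$\sqrt\pi\,Kh(x)=\int_0^\varepsilon h'(x-y)\frac{dy}{y^{1/2}}+\frac{h(x-\varepsilon)}{\varepsilon^{1/2}}-\frac12\int_\varepsilon^\infty h(x-y)\frac{dy}{y^{3/2}}.$$

The norm is translation invariant, so Minkowski's inequality gives the result. ■

Taking $\varepsilon=1$ shows that $A<\infty$.

The lemma also gives (4). On Schwartz functions, $D^{1/2}$ is $K$ conjugated by the reflection $x\mapsto-x$, and it commutes with $\Delta_j$. The choice $\varepsilon=2^{-j}$ therefore yields $\|\Delta_ju\|_p\le C2^{j/2}\|\Delta_jv\|_p$. Hence $\|u\|_{\sigma p\infty}\le C\|v\|_{\sigma+1/2,p,2}$. The same norm of $v$ controls $\|v\|_\infty$, because $\sigma+1/2>1/p$.

The second lemma contains all the probability. Its first step is the classical deterministic bound mentioned in the Introduction, and the estimate of the moment generating function is also classical. The point is to combine them so that the factor $w/n$ survives.

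**Lemma 5.2** *Let $Y$ be the mean of $n$ independent copies of a variable $Z$ with mean $\theta$, variance $w$ and $|Z-\theta|\le b$. For $t>0$ and $0<a\le n/b$,*

$$\mathbb E\big(Y\mathbf 1\{|Y|>t\}-\theta\big)^2\le\min(|\theta|,2t)^2+72\,\frac wn\,\exp\Big(\frac{a^2w}n-\frac{at}4\Big).$$

**Proof:** Put $\xi=Y-\theta$ and $E=|Y\mathbf 1\{|Y|>t\}-\theta|$. We always have $E\le t+|\xi|$. If $|\xi|\le t/2$, we also have $E\le|\theta|$: either $E=|\theta|$, or $|Y|>t$ and $E=|\xi|\le t/2<|\theta|$. If $|\xi|>t/2$, then $E\le3|\xi|$. In both cases

$$E^2\le\min(|\theta|,2t)^2+9\,\xi^2e^{a|\xi|/2-at/4}.$$

Next, $\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{|x|/2}/8$ for all $x$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm a\xi}\le(1+a^2w/n^2)^n\le e^{a^2w/n}$. Therefore

$$\mathbb E\,\xi^2e^{a|\xi|/2}\le\frac8{a^2}\,\mathbb E(\cosh a\xi-1)\le\frac8{a^2}\big(e^{a^2w/n}-1\big)\le8\,\frac wn\,e^{a^2w/n}.\qquad■$$

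Summing over the coefficients gives the risk inequality.

**Lemma 5.3** *If $u\in L^2(\mathbb R)$, $\|v\|_\infty\le L$, $j_12^{j_1}\le Ln$ and $\lambda\ge18A\sqrt L$, then*

$$\mathrm{MISE}(\hat u_{\lambda,n})\le\frac{A^2(4^{j_0}+90)}n+\sum_{j=j_0}^{j_1}\sum_k\min(|\beta_{j,k}|,2t_j)^2+\sum_{j>j_1}\sum_k\beta_{j,k}^2. \tag{7}$$

**Proof:** Let $Z_{j,k}=K(\psi_{j,k})(X_1)$, with variance $w_{j,k}$. We use (6), the definition of $A$, and $\|K\psi\|_2^2=\int_0^1\sum_k(K\psi)(x-k)^2dx\le A^2$. They give

$$|Z_{j,k}|\le A2^j,\qquad \sum_kw_{j,k}\le A^24^j,\qquad w_{j,k}\le LA^22^j.$$

The same bounds hold for $\phi$, so that

$$\sum_k\mathbb E(\hat\alpha_{j,k}-\alpha_{j,k})^2\le A^24^j/n. \tag{8}$$

For $j_0\le j\le j_1$, apply Lemma 5.2 with

$$t=t_j,\qquad b=2A2^j,\qquad a=\frac1{2A}\sqrt{\frac{jn}{L2^j}}.$$

This is allowed because $ab=\sqrt{j2^jn/L}\le n$. The exponent in that lemma is at most $j/4-9j/4=-2j$. The remainders therefore add up to at most

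$$\frac{72A^2}n\sum_{j\ge1}4^je^{-2j}\le\frac{90A^2}n.$$

Parseval's identity completes the proof. ■

### Proofs of the theorems

**Proof of Theorem 3.1:** We have $\|u\|_{\sigma'2\infty}\le C$ by embedding, so (5) gives $\sum_k\beta_{j,k}^2\le C2^{-2j\sigma'}$. Together with (8), this yields

$$\mathrm{MISE}(\hat u_{m,n})\le C\big(4^m/n+2^{-2m\sigma'}\big).$$

Since $2s+1=2\sigma'+2$, both terms are of order $n^{-\sigma'/(\sigma'+1)}$. ■

**Proof of Theorem 3.2:** By (5),

$$\|(\beta_{j,k})_k\|_{\ell^p}\le C2^{-j\sigma'}. \tag{9}$$

Since $p\le2$, the $\ell^2$ norm obeys the same bound, and so

$$\sum_{j>j_1}\sum_k\beta_{j,k}^2\le C2^{-2j_1\sigma'}. \tag{10}$$

Put $\epsilon_n=\log n/n$, so that $t_j^2\le C2^j\epsilon_n$ for $j\le j_1$. We use $\min(|\beta|,2t)^2\le(2t)^{2-p}|\beta|^p$ and (9). Level $j$ then contributes at most $C\epsilon_n^{1-p/2}2^{j(2-p(\sigma+1))}$ to the middle term of (7). This decreases geometrically in $j$, because $p(\sigma+1)>2$. Hence, for every $J\ge1$,

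$$\sum_{j=J}^{j_1}\sum_k\min(|\beta_{j,k}|,2t_j)^2\le C\,\epsilon_n^{1-p/2}\,4^J\,2^{-Jp(\sigma+1)}. \tag{11}$$

Take $J=j_0$. Then $2^{j_0p(\sigma+1)}\simeq n^{p/2}(\log n)^{1-p/2}$, so the right side of (11) is of order $4^{j_0}/n$. The right side of (10) is of order $n^{-2\gamma}$. Thus (7) gives

$$\mathrm{MISE}(\hat u_{\lambda,n})\le C\big(4^{j_0}/n+n^{-2\gamma}\big)\le Cn^{-2\gamma}(\log n)^{2(2-p)\gamma/(\sigma p)}.$$

Finally, $\sigma p=(s-1)p+1$. ■

**Proof of Theorem 3.3:** We first localize $u$, which does not have compact support. By (2), it vanishes on $(T,\infty)$, and

$$u(x)=-\frac1{2\sqrt\pi}\int_0^Tv(y)(y-x)^{-3/2}dy,\qquad x<0.$$

Let $\chi$ be a fixed smooth function equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. Differentiation under the integral shows that $\|\chi u\|_{H^N}\le C$. Let $I_j$ be the set of $k$ for which the supporting interval of $\psi_{j,k}$ meets $[-2,T]$. For $k\notin I_j$ we have $\beta_{j,k}=\langle\chi u,\psi_{j,k}\rangle$, so (5) gives

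$$|I_j|\le C2^j,\qquad \sum_{k\notin I_j}\beta_{j,k}^2\le C2^{-2jr}. \tag{12}$$

If $p\le2$, then (9), (10) and (11) hold as before. If $p>2$, then (9), Hölder's inequality on $I_j$ and (12) give $\|(\beta_{j,k})_k\|_{\ell^2}\le C2^{-j\sigma}$. In that case (9), (10) and (11) hold with $p$ replaced by 2 and $\sigma'$ by $\sigma$, and we make this replacement. In both cases $\sigma'>\gamma$.

Choose $J\ge1$ with $2^J\simeq\epsilon_n^{-1/(2\sigma+2)}$, so that $4^J\epsilon_n\simeq\epsilon_n^{2\gamma}$. Since $\sigma\le r$, we have $n^{-r/(r+1)}\le C\epsilon_n^{2\gamma}$. We now bound the terms of (7).

* The first term is of order $4^{j_0}/n\simeq n^{-r/(r+1)}$.
* By (12), the levels $j<J$ of the middle term contribute at most $C\sum_{j_0\le j<J}(4^j\epsilon_n+2^{-2jr})\le C(4^J\epsilon_n+n^{-r/(r+1)})$.
* By (11), its levels $j\ge J$ contribute at most $C4^J\epsilon_n$.
* By (10), the last term is at most $C\epsilon_n^{2\sigma'}$.

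Each of these is at most $C\epsilon_n^{2\gamma}$. ■

### Proofs for Section 4

**Proof of Proposition 4.1:** This is the usual hypercube argument. Fix a smooth density $v_0$ supported in $[0,T]$ and positive on $[T/3,2T/3]$, and let $M\ge\|v_0\|_{\tau p2}+1$. Fix a nonzero $\eta\in C_c^\infty(0,1)$. Put $d=\lceil n^{1/(2\tau+1)}\rceil$ and $\kappa=3d/T$. For $\omega\in\{0,1\}^d$, define

$$v_\omega(x)=v_0(x)+\delta\kappa^{-\tau}\sum_{k=0}^{d-1}\omega_k\,\eta'\big(\kappa(x-T/3)-k\big),\qquad u_\omega=D^{1/2}v_\omega.$$

The perturbation has integral zero, is supported in $[T/3,2T/3]$, and has $i$th derivative bounded by $C_i\delta\kappa^{i-\tau}$. For an integer $i>\tau$, the interpolation inequality $\|f\|_{\tau p2}\le C\|f\|_p^{1-\tau/i}\|f\|_{W^{i,p}}^{\tau/i}$ bounds its Besov norm by $C\delta$. For a small fixed $\delta$, all the $v_\omega$ therefore lie in $\mathrm D_{\tau p2}(M,T)$ and are uniformly bounded below on $[T/3,2T/3]$.

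Let $H$ denote Hamming distance, let $h=v_\omega-v_{\omega'}$, and let $G$ be the compactly supported primitive of $h$. Then

$$\|h\|_2^2=\delta^2\kappa^{-2\tau-1}\|\eta'\|_2^2\,H(\omega,\omega'),\qquad \|G\|_2\le C\|h\|_2/\kappa.$$

Plancherel's identity and Hölder's inequality give $\|h\|_2^3\le\|D^{1/2}h\|_2^2\,\|G\|_2$. It follows that

$$\|u_\omega-u_{\omega'}\|_2^2\ge c\,\delta^2\kappa^{-2\tau}H(\omega,\omega').$$

When $H(\omega,\omega')=1$, the Kullback–Leibler divergence between the laws of the two samples is at most $Cn\|h\|_2^2\le C\delta^2$. For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/2$. Under this condition, Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that $\max_\omega\mathbb E_\omega H(\hat\omega,\omega)\ge d/4$ for every estimator $\hat\omega$.

Choose $\hat\omega$ so that $u_{\hat\omega}$ is nearest to $\hat u$. Then $\|u_{\hat\omega}-u_\omega\|_2\le2\|\hat u-u_\omega\|_2$. The maximal MISE is thus at least $c\,d^{1-2\tau}$, as required. ■

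**Proof of Proposition 4.2:** Here $u$ is smooth, its derivatives are bounded, and it is not a polynomial. Taylor's formula gives, uniformly in $k$,

$$\beta_{j,k}=2^{-j(N+1/2)}\big\{c_\psi u^{(N)}(k2^{-j})+O(2^{-j})\big\},\qquad c_\psi=\frac1{N!}\int x^N\psi(x)\,dx\ne0.$$

Hence $\sum_k\beta_{j,k}^2\ge c2^{-2jN}$ for large $j$. The linear estimator omits level $m$, so its MISE is at least $cn^{-N/(\sigma'+1)}$. This proves the first assertion.

For the second, let $\sigma>N$ and choose $j$ with $2^j\simeq n^{1/(2N+2)}$. For large $n$ we have $j\ge j_0$ and $|\beta_{j,k}|\le C2^{j/2}n^{-1/2}\le t_j/2$ for all $k$. The estimate of $\beta_{j,k}$ is either zero or larger than $t_j$ in modulus, so its error is at least $|\beta_{j,k}|$. The MISE is therefore at least $cn^{-N/(N+1)}$, and $N/(N+1)<2\gamma$.

For the third, let $\Gamma(x)=\sum_k(K\phi)(x-k)^2$. This function is bounded and 1-periodic, with mean $\|K\phi\|_2^2>0$. By (6),

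$$\mathrm{MISE}(\hat u_{\lambda,n})\ge\sum_k\operatorname{Var}\hat\alpha_{j_0,k}\ge\frac1n\Big(4^{j_0}\int v(x)\,\Gamma(2^{j_0}x)\,dx-\|u\|_2^2\Big).$$

Since $v$ is a continuous, compactly supported density, the integral tends to the mean of $\Gamma$. The MISE is thus at least $cn^{-r/(r+1)}$ for large $n$, and $r/(r+1)<2\gamma$ when $\sigma>r$. ■
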